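\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\def\vmean{v^{\rm mean}}
\def\vmax{v^{\rm max}}
\def\dist{{\rm dist}}
\def\ex{{\rm ex}}
\def\vol{{\rm vol}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}

\title{An Exact Criterion for Agreement in Distributed Bargaining
over Dynamic Coalitional TU Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bargaining protocol of Bauso and Nedi\'c, in which each of $n$
players averages the allocations of his neighbors and projects the result on his
own constraints in a time-varying transferable utility game. We allow an
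arbitrary sequence of characteristic functions. The only hypothesis is a
consensus property of the weights, which holds for repeatedly strongly connected
graphs and row-stochastic matrices with positive diagonal and nonzero entries
bounded away from zero. In the first part of the paper, we prove that the players
converge to a common allocation if and only if the value of the grand coalition
converges and the game formed by the upper limits of the coalitions' values has a
nonempty core. More generally, the asymptotic diameter of the allocations is at
most $2n^{(n+1)/2}$ times the least asymptotic constraint violation of a fixed
allocation. This factor does not depend on the network, and it is optimal up to
$n^{o(n)}$. Among row-stochastic weights, the consensus property is necessary for
these conclusions. In the second part, we derive rates for the repeatedly
connected networks just described. For time averages of independent identically
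distributed values with finite variance, a nonempty core of the mean game
suffices for an error of order $\sqrt{\log\log t/t}$ with probability~1, and this
order cannot be improved in general. We also extend the criterion to relaxed
projections on moving polyhedra with finitely many normals.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a coalitional game with transferable utility (TU), a model that goes back to
von Neumann and Morgenstern~\cite{VM}, every group of players can secure a certain
value. The core consists of the divisions of the total value that give each group
at least that much. When the values reflect uncertain demand or production, as in
supply chains and energy communities~\cite{BN,RG22}, they change while the players
are negotiating, and the core may move or disappear.

Bauso and Nedi\'c~\cite{BN} proposed a distributed protocol for this situation.
Each player keeps a proposal for the whole allocation. At every step he averages
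it with the proposals of his current neighbors, and he projects the average on his
\emph{bounding set}, the set of efficient allocations that satisfy the coalitions
to which he belongs. For doubly stochastic weights, repeatedly connected graphs
and a constant value of the grand coalition, they proved convergence in two cases.
In the \emph{robust game}~\cite[Theorem~1]{BN}, the values never exceed those of a
game with nonempty core, and that game is realized infinitely often. In the
\emph{average game}~\cite[Theorem~3]{BN}, the players use time averages of the
values, and these converge to a game in which some allocation satisfies all proper
coalitions strictly. In both cases there are allocations that lie in all bounding
sets from some time on, and the proofs use the distance to such allocations.

In this paper, we drop all assumptions on the sequence of games. The values need
not converge, and all instantaneous cores may be empty. We compare two numbers.
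The \emph{defect} $\eps^*$ is the least asymptotic violation of the core
constraints that a fixed allocation can achieve. The \emph{spread} $D$ is the
asymptotic diameter of the proposals, taken over all players and all late times.
Under a consensus property of the weights (Assumption~\ref{as:consensus}), which
requires neither double stochasticity nor bounded waiting times, our main result
is
\begin{equation}\label{eq:main}
n^{-1/2}\,\eps^*\le D\le 2\,n^{(n+1)/2}\,\eps^* .
\end{equation}
It follows that the players reach agreement exactly when the value of the grand
coalition converges and the \emph{upper game}, whose values are the upper limits
of the coalitions' values, has a nonempty core. The left inequality
in~\eqref{eq:main} holds for every way of choosing proposals from the bounding
sets. Hence the protocol reaches agreement whenever a planner who knows the whole
future could do so with such proposals.

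Both convergence theorems of~\cite{BN} are special cases. The robust game need
never be realized, and the average game needs neither a strictly feasible
allocation nor a constant value of the grand coalition. We show that the consensus
property is necessary among row-stochastic weights, and that the factor on the
right of~\eqref{eq:main} is optimal up to $n^{o(n)}$. For repeatedly connected
networks (Assumption~\ref{as:uniform}) we also prove a finite-time estimate, which
gives rates in both games for independent identically distributed values.

The closest later work is that of Raja and Grammatico~\cite{RG22}. They replace
the projections by paracontractions, for finitely many doubly stochastic matrices
and finitely many characteristic functions whose cores share a point. We do not
treat general paracontractions, but Section~\ref{sec:relaxed} covers under- and
over-relaxed projections without these restrictions. Other distributed allocation
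rules, based on approachability and on online tracking, appear
in~\cite{BNo,RG23}. For fixed sets with a common point, the protocol is the
constrained consensus algorithm of~\cite{NOP}, whose analysis has been extended to
row-stochastic weights in~\cite{FM,NL,PCC}.

Our work is also connected with projection methods for sets that have no common
point. Successive projections on finitely many affine sets or polyhedra remain
bounded~\cite{ADW,Mesh,BT}; see~\cite{RC} for string averages and summable
perturbations. These results concern boundedness, whereas~\eqref{eq:main} also
excludes a slow drift along a large core. De Bernardi and
Miglierina~\cite{DM21,DM22} study alternating projections on two convergent
sequences of convex sets. They prove convergence under geometric conditions on the
limit sets, and they show that it fails in general, even in finite dimension.

The proof builds on three known ideas. Our Lyapunov function is a maximum of
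quadratics indexed by the subspaces that the constraint normals span. Functions of
this form, associated with Lovicar, are used to prove Lipschitz continuity of
polyhedral hysteresis operators~\cite{Kr}, and related convex bodies appear
in~\cite{AH,DI,Harks}. The reduction of constrained consensus to scalar averaging
inequalities is due to Proskurnikov, Cao and Calafiore~\cite{PC,PCC}. Finally, a
sequence converges if its distances to all points of a ball converge~\cite{MS}.
Our main observation is that the last argument survives, with a controlled error,
when the distance is replaced by the Lyapunov function, and that the required ball
then exists even if the core is empty. We obtain the optimal order of the constant
by weighting the subspaces with volumes.

Section~\ref{sec:game} describes the model and constructs the Lyapunov function.
Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:rates} derives
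the rates. Section~\ref{sec:relaxed} treats relaxed protocols,
Section~\ref{sec:sharp} gives the examples of sharpness, and
Section~\ref{sec:concl} concludes.

\medskip\noindent
{\bf Notation}. Vectors are columns, $x'$ is the transpose of $x$, and inequalities
between vectors are componentwise. We write $\|x\|$ for the Euclidean norm,
$\|x\|_1$ for the $\ell_1$ norm, $P_X[x]$ for the projection of $x$ on a closed
convex set $X$, and $\dist(x,X)$ for the distance to $X$. The players form the set
$N=\{1,\ldots,n\}$ with $n\ge2$. Coalitions are nonempty, their number is
$m=2^n-1$, and $S\subset N$ means that $S\ne N$. The incidence vector of $S$ is
$e_S$, and $e_k=e_{\{k\}}$. Throughout,
\[\kappa=n^{(n+1)/2}.\]

\section{Dynamic TU Game and Upper Game}\label{sec:game}
Here we define the protocol, the defect and the spread. We then give examples that
the results of~\cite{BN} do not cover, and we prove three preparatory lemmas.

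\subsection{Problem Formulation and Bargaining Process}
For a characteristic function $\eta\in\R^m$, the bounding set of player $i$ and the
core are
\[X_i(\eta)=\{x\in\R^n\mid e_N'x=\eta_N,\ e_S'x\ge\eta_S
\hbox{ for all $S\subset N$ with $i\in S$}\},\qquad
C(\eta)=\bigcap_{i\in N}X_i(\eta).\]
A bounding set is never empty: take $x_j=-c$ for $j\ne i$ and
$x_i=\eta_N+(n-1)c$ with $c$ large. Given a sequence $\{v(t)\}$ in $\R^m$ and
initial allocations $x^i(0)\in\R^n$, the protocol is
\begin{equation}\label{eq:protocol}
w^i(t)=\sum_{j=1}^n a_{ij}(t)x^j(t),\qquad
x^i(t+1)=P_{X_i(v(t))}[w^i(t)],\qquad i\in N,\ t\ge0.
\end{equation}
Unless a probability is mentioned, our statements are deterministic, so they apply
to every realization of random data.

We say that the players \emph{agree} on $\tilde x$ if $x^i(t)\to\tilde x$ for all
$i$. The \emph{spread} is
\[D=\lim_{t_0\to\infty}\ \sup\left\{\|x^i(s)-x^j(t)\|\ \big|\ i,j\in N,\
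s,t\ge t_0\right\}\in[0,\infty].\]
The players agree on some allocation if and only if $D=0$. If the allocations are
bounded, then $D$ is the diameter of the set of accumulation points of the $n$
sequences $\{x^i(t)\}$.

We measure the violation of the core constraints by
\[\ex(z,\eta)=\max\Big\{|e_N'z-\eta_N|,\ \max_{S\subset N}(\eta_S-e_S'z)\Big\}.\]
This number is nonnegative, it vanishes exactly on $C(\eta)$, and
\begin{equation}\label{eq:exlip}
|\ex(z,\eta)-\ex(y,\eta)|\le\|z-y\|_1\le\sqrt n\,\|z-y\|.
\end{equation}
The \emph{defect} of the dynamic game and its \emph{upper game} $v^\infty$ are
\[\eps^*=\inf_{z\in\R^n}\ \limsup_{t\to\infty}\ \ex(z,v(t)),\qquad
v_S^\infty=\limsup_{t\to\infty}v_S(t)\quad\hbox{for }S\subseteq N.\]
In $C(v^\infty)$, an inequality with $v_S^\infty=-\infty$ is void, and one with
$v_S^\infty=+\infty$ cannot be met. We call $\{v(t)\}$ \emph{asymptotically
balanced} if $v_N(t)$ has a finite limit and $C(v^\infty)\ne\emptyset$.

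Let $A(t)$ be the matrix of the weights $a_{ij}(t)$. The neighbor-graph at time $t$
has a link $(i,j)$ when $a_{ij}(t)>0$. The main theorem uses only the following
property, which is studied in~\cite{PC,PCC}.

\begin{assumption}\label{as:consensus}
Each $A(t)$ is row-stochastic. For every $t_0\ge0$, every sequence of nonnegative
vectors $\varphi(t)\in\R^n$ with
\begin{equation}\label{eq:rai}
\varphi(t+1)\le A(t)\varphi(t)\qquad\hbox{for all }t\ge t_0
\end{equation}
converges to a multiple of $e_N$.
\end{assumption}

For the rates we use a more familiar condition. By Lemma~\ref{lem:network} below,
it implies Assumption~\ref{as:consensus}.

\begin{assumption}\label{as:uniform}
Each $A(t)$ is row-stochastic and has a positive diagonal. There are $\alpha>0$ and
an integer $Q\ge1$ such that all positive weights are at least $\alpha$ and the
union of any $Q$ consecutive neighbor-graphs is strongly connected.
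\end{assumption}

The networks of~\cite{BN}, with links understood as positive weights, satisfy
Assumption~\ref{as:uniform} once their period is doubled.
Assumption~\ref{as:consensus} also allows unbounded waiting times. For example, it
holds if the weights are as in Assumption~\ref{as:uniform}, all links are
bidirectional, and the links that occur infinitely often form a connected
graph~\cite{PCC}.

\subsection{Motivations}\label{sec:motiv}
\subsubsection{Upper limits that are never realized}
In the first numerical scenario of~\cite{BN}, two of the values are uniformly
distributed on intervals. The robust game then occurs with probability zero, and
the simulation adds a coin toss to make it occur. Without the toss, the upper game
still equals the robust game with probability~1.

Values may also exceed their upper limits. Take three players with $v_N(t)=3$ and
$v_{\{i\}}(t)=0$. Give each pair the value $2+1/\log(t+2)$ on an infinite set of
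times of its own, and the value $0$ at the other times. No allocation lies in
$C(v(t))$ for all large $t$, but $C(v^\infty)=\{[1\ 1\ 1]'\}$.

\subsubsection{A market with a thin core}
Let players 1 and 2 be sellers, and let players 3 and 4 be buyers. Let $v_N(t)=2$,
let the values of the four seller--buyer pairs be drawn independently and uniformly
from $[0,2]$ at each time, and let the other values be zero. The core of the mean
game is the segment
\[\{[p,\ p,\ 1-p,\ 1-p]'\mid 0\le p\le1\},\]
on which all four pair constraints are tight. The time-averaged game has an empty
core whenever the averaged values of $\{1,3\}$ and $\{2,4\}$ add up to more
than~2. With probability~1 this happens infinitely often. The sampling errors are
not summable, so one might expect them to move the price $p$ along the segment
forever. We will see that they do not.

\subsection{Preliminary Results}
The first lemma describes what any bargaining rule can achieve.

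\begin{lemma}\label{lem:necessary}
\begin{itemize}
\item[(a)] We have $\eps^*=0$ if and only if $\{v(t)\}$ is asymptotically balanced.
\item[(b)] Any sequences with $x^i(t+1)\in X_i(v(t))$ for all $i$ and $t$ satisfy
$\eps^*\le\sqrt n\,D$. If they have a common limit $\tilde x$, then
$\tilde x\in C(v^\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\eps^*=0$, then $\{v_N(t)\}$ is a Cauchy sequence and $v_S^\infty<+\infty$
for all $S$. The same is true if $\{v(t)\}$ is asymptotically balanced. In either
case $\limsup_t\ex(z,v(t))=\ex(z,v^\infty)$ for all $z$. This function of $z$ is a
maximum of finitely many affine functions and is nonnegative, so it attains its
infimum $\eps^*$. Its zeros are the points of $C(v^\infty)$.

(b) We may assume $D<\infty$. Let $z$ be an accumulation point of $\{x^1(t)\}$, so
that $\limsup_t\|x^i(t)-z\|\le D$ for all $i$. The constraint of a coalition $S$ at
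time $t$ is met by $x^i(t+1)$ for any $i\in S$. Therefore
\[\ex(z,v(t))\le\sqrt n\,\max_i\|x^i(t+1)-z\|,\]
and both claims follow by letting $t\to\infty$.
\end{proof}

The second lemma is a standard estimate for the network. We write
$\bar\varphi(t)=\max_i\varphi_i(t)$. For row-stochastic weights, this quantity is
nonincreasing along any solution of~\eqref{eq:rai}.

\begin{lemma}\label{lem:network}
Let Assumption~\ref{as:uniform} hold, and put $T=(n-1)Q$ and $\gamma=\alpha^T$.
Every solution of~\eqref{eq:rai} satisfies
\[0\le\bar\varphi(b)-\varphi_i(t)\le
\gamma^{-1}\big(\bar\varphi(b)-\bar\varphi(t+T)\big)
\qquad\hbox{for all $i\in N$ and $t\ge b\ge t_0$}.\]
In particular, Assumption~\ref{as:consensus} holds.
\end{lemma}

\begin{proof}
Multiply $e_i$ successively by $A(t),A(t+1),\ldots$ The support of the resulting
vector never shrinks, because the diagonals are positive. By strong connectivity,
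it grows in every $Q$ steps until it equals $N$. Hence all entries of
$A(t+T-1)\cdots A(t)$ are positive, and therefore at least $\gamma$.

For $t\ge b$, the vectors $u(t)=\bar\varphi(b)e_N-\varphi(t)$ are nonnegative and
satisfy $u(t+1)\ge A(t)u(t)$. Thus $\min_ju_j(t+T)\ge\gamma u_i(t)$, which is the
stated inequality. If $\varphi(t)\ge0$, then $\bar\varphi(t)$ converges, and the
inequality with $b=t$ shows that each $\varphi_i(t)$ has the same limit.
\end{proof}

We now construct the Lyapunov function. A projection can increase the distance to
a point that violates the constraints, however slightly. To remove this effect, we
flatten the squared distance near the constraint hyperplanes, in the manner
of~\cite{Kr}.

Let $\mathcal M$ be the finite family of subspaces spanned by sets of incidence
vectors, including $\{0\}$. For $M\in\mathcal M$ of dimension $k\ge1$, let
$\vol(M)$ be the least $k$-dimensional volume of a parallelepiped spanned by a
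basis of $M$ that consists of incidence vectors. Let $\vol(\{0\})=1$. The square
of such a volume is a Gram determinant and hence a positive integer. Together with
Hadamard's inequality, this gives $1\le\vol(M)\le n^{k/2}$. Define
\[r(M)=\frac{k\,n^{(k-1)/2}}{\vol(M)},\qquad k=\dim M,\]
so that $r(\{0\})=0$ and $0\le r(M)\le\kappa$. Suppose that $a=\pm e_S$ does not lie
in $M$, and let $M^+=M+\R a$. Appending $e_S$ to a minimizing basis of $M$ shows
that $\vol(M^+)\le\dist(a,M)\vol(M)$. Consequently,
\begin{equation}\label{eq:growth}
\dist(a,M)\,r(M^+)\ge\frac{(k+1)n^{k/2}}{\vol(M)}
=\sqrt n\,r(M)+\frac{n^{k/2}}{\vol(M)}\ge\|a\|\,r(M)+1.
\end{equation}
For $\delta\ge0$, we set
\begin{equation}\label{eq:Phi}
\Phi_\delta(y)=\frac12\max_{M\in\mathcal M}
\left\{\|y-P_M[y]\|^2+\delta^2r(M)^2\right\}.
\end{equation}
This function is convex in $y$ and continuous in $\delta$.

\begin{lemma}\label{lem:Phi}
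For all $\delta\ge0$ and $y\in\R^n$, the following hold.
\begin{itemize}
\item[(a)] $\|y\|^2\le2\Phi_\delta(y)\le\|y\|^2+\kappa^2\delta^2$.
\item[(b)] For every unit vector $u$ and every $\sigma>0$,
\[\left|\frac{\Phi_\delta(y+\sigma u)-\Phi_\delta(y)}{\sigma}
-u'y-\frac\sigma2\right|\le\kappa\delta.\]
\item[(c)] There is a subgradient $g$ of $\Phi_\delta$ at $y$ such that $a'g\ge0$
for every vector $a=\pm e_S$ with $a'y>-\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\{0\}\in\mathcal M$ and $r(\{0\})=0$, we can write
\[\Phi_\delta(y)-\tfrac12\|y\|^2=\max_{M\in\mathcal M}\
\tfrac12\max\left\{0,\ \delta^2r(M)^2-\|P_M[y]\|^2\right\}.\]
The term indexed by $M$ lies between $0$ and $\kappa^2\delta^2/2$, and it is
Lipschitz in $y$ with constant $\delta r(M)\le\kappa\delta$. The maximum has the
same two properties, which proves (a) and~(b).

For (c), let $M$ attain the maximum in~\eqref{eq:Phi}. Then $g=y-P_M[y]$ is the
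gradient of an active convex term, so it is a subgradient. Suppose that
$a=\pm e_S$ satisfies $a'g<0$. We must show that $a'y\le-\delta$. Since $g$ is
orthogonal to $M$, we have $a\notin M$. Let $M^+=M+\R a$ and $h=\dist(a,M)$. The
unit vector $(a-P_M[a])/h$ spans the orthogonal complement of $M$ in $M^+$, so
\[\|P_{M^+}[y]\|^2=\|P_M[y]\|^2+(a'g)^2/h^2.\]
Comparing the term of $M$ in~\eqref{eq:Phi} with those of $\{0\}$ and $M^+$, we
obtain
\begin{equation}\label{eq:compare}
\|P_M[y]\|\le\delta\,r(M),\qquad
(a'g)^2\ge\delta^2h^2\left(r(M^+)^2-r(M)^2\right).
\end{equation}
Write $r=r(M)$ and $\rho=\|P_M[a]\|$, so that $\|a\|^2=\rho^2+h^2$.
By~\eqref{eq:growth},
\[(a'g)^2\ge\delta^2\left((\|a\|r+1)^2-h^2r^2\right)
=\delta^2\left(\rho^2r^2+2\|a\|r+1\right)\ge\delta^2(\rho r+1)^2.\]
As $a'g<0$, it follows that
\[a'y=a'g+P_M[a]'P_M[y]\le-\delta(\rho r+1)+\rho\,\delta r=-\delta,\]
as required.
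\end{proof}

\section{Convergence to Core of Upper Game}\label{sec:main}
In this section we prove~\eqref{eq:main}. We begin by showing that $\Phi_\delta$
yields a Lyapunov function when it is centered at any allocation whose violation
is at most $\delta$.

\begin{lemma}\label{lem:monotone}
Let the matrices $A(t)$ be row-stochastic, and suppose that $\ex(z,v(t))\le\delta$
for all $t\ge t_0$. Then, along protocol~\eqref{eq:protocol}, the numbers
$\varphi_i(t)=\Phi_\delta(x^i(t)-z)$ satisfy~\eqref{eq:rai}. Moreover,
\begin{equation}\label{eq:stable}
\max_i\|x^i(t)-z\|\le\max_i\|x^i(b)-z\|+\kappa\delta
\qquad\hbox{for all }t\ge b\ge t_0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and $t\ge t_0$, and write $w=w^i(t)$ and $p=x^i(t+1)$. We claim that
\begin{equation}\label{eq:step}
\Phi_\delta(p-z)\le\Phi_\delta(w-z).
\end{equation}
By continuity in $\delta$, it suffices to prove this when $\ex(z,v(t))<\delta$. The
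set $X_i(v(t))$ is described by inequalities $a'x\le c_a$, where $a$ is $e_N$,
$-e_N$, or $-e_S$ with $i\in S\subset N$. Each of them satisfies $a'z-c_a<\delta$.
By the optimality conditions for the projection, $w-p$ is a nonnegative
combination of normals $a$ with $a'p=c_a$. Each such normal satisfies
$a'(p-z)>-\delta$. If $g$ is the subgradient at $p-z$ given by
Lemma~\ref{lem:Phi}(c), then $g'(w-p)\ge0$, and~\eqref{eq:step} follows.

By convexity, $\Phi_\delta(w-z)\le\sum_ja_{ij}(t)\varphi_j(t)$, which
proves~\eqref{eq:rai}. Hence $\bar\varphi(t)\le\bar\varphi(b)$, and
Lemma~\ref{lem:Phi}(a) gives~\eqref{eq:stable}.
\end{proof}

If $\delta>\eps^*$, then Lemma~\ref{lem:monotone} applies to all centers in some
ball. Comparing two such centers locates the allocations in one direction, up to
an error $\kappa\delta$. This leads to our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:consensus} hold. For every sequence $\{v(t)\}$ in $\R^m$ and
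all initial allocations, protocol~\eqref{eq:protocol} satisfies
\[n^{-1/2}\,\eps^*\le D\le2\kappa\,\eps^*.\]
In particular, the players agree if and only if $v_N(t)$ has a finite limit and
$C(v^\infty)\ne\emptyset$. In that case, the allocation on which they agree lies in
$C(v^\infty)$.
\end{theorem}

\begin{proof}
In view of Lemma~\ref{lem:necessary}, we only need to prove the upper bound, and we
may assume $\eps^*<\infty$. Fix $\delta>\eps^*$ and choose $z$ with
$\limsup_t\ex(z,v(t))<\delta$. By~\eqref{eq:exlip}, there are $\sigma>0$ and $t_0$
such that
\[\ex(\tilde z,v(t))\le\delta\qquad
\hbox{whenever $\|\tilde z-z\|\le\sigma$ and $t\ge t_0$}.\]
Let $u$ be a unit vector, and apply Lemma~\ref{lem:monotone} with the centers $z$
and $z-\sigma u$. By Assumption~\ref{as:consensus}, each of the sequences
\[\Phi_\delta(x^i(t)-z),\qquad\Phi_\delta(x^i(t)-z+\sigma u)\]
has a finite limit that does not depend on $i$. Lemma~\ref{lem:Phi}(b), with
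$y=x^i(t)-z$, therefore provides a number $c_u$ such that
\begin{equation}\label{eq:slab}
\limsup_{t\to\infty}|u'x^i(t)-c_u|\le\kappa\delta\qquad\hbox{for all }i\in N.
\end{equation}
Taking $u=e_1,\ldots,e_n$, we see that the allocations are bounded. Let
$\xi\ne\zeta$ be accumulation points of the allocations of any two players,
possibly the same one. Relation~\eqref{eq:slab} with
$u=(\xi-\zeta)/\|\xi-\zeta\|$ gives $\|\xi-\zeta\|\le2\kappa\delta$. Hence
$D\le2\kappa\delta$, and we let $\delta$ decrease to $\eps^*$.
\end{proof}

We now specialize the theorem to the two games of~\cite{BN}. We say that
$\{v(t)\}$ is \emph{dominated} by $\vmax\in\R^m$ if $v_N(t)=\vmax_N$ and
$v_S(t)\le\vmax_S$ for all $t$ and $S\subset N$. The \emph{averaged protocol}
is~\eqref{eq:protocol} with $v(t)$ replaced by
$\bar v(t)=\frac1{t+1}\sum_{k=0}^tv(k)$.

\begin{corollary}\label{cor:two}
Let Assumption~\ref{as:consensus} hold.
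\begin{itemize}
\item[(a)] If $\{v(t)\}$ is dominated by a game $\vmax$ with nonempty core, then the
players agree. If also $\limsup_tv_S(t)=\vmax_S$ for each $S$, then the limit lies
in $C(\vmax)$.
\item[(b)] On every realization for which $\bar v(t)\to\vmean\in\R^m$, the averaged
protocol reaches agreement if and only if $C(\vmean)\ne\emptyset$. The limit then
lies in $C(\vmean)$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a) we have $C(\vmax)\subseteq C(v^\infty)$, with equality under the additional
condition. In (b), the upper game of $\{\bar v(t)\}$ is $\vmean$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

In particular, the players agree in all the examples of Section~\ref{sec:motiv},
with probability~1 in the random ones and with the averaged protocol in the market.

\section{Rates for Robust Game and Average Game}\label{sec:rates}
Under Assumption~\ref{as:uniform}, the proof of Theorem~\ref{thm:main} can be
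carried out in finite time with $n+1$ centers. We first obtain a deterministic
estimate and then apply it to random values.

\subsection{Assumptions and Finite-Time Estimate}
Fix a reference game $v^*\in\R^m$ with nonempty core, and let
\[R(t)=\min_{z\in C(v^*)}\ \max_{i\in N}\|x^i(t)-z\|.\]
The next assumption involves a tolerance $\eps\ge0$ and integers $B\ge1$ and
$0\le s\le t_1$.

\begin{assumption}\label{as:values}
For all $t\ge s$, we have $|v_N(t)-v_N^*|\le\eps$ and $v_S(t)\le v_S^*+\eps$ for all
$S\subset N$. For each $S\subset N$, any $B$ consecutive times in $[s,t_1)$ include
a time $t$ with $v_S(t)\ge v_S^*-\eps$.
\end{assumption}

Hoffman's error bound~\cite{Hoffman} provides a constant $H\ge1$, depending only on
$n$, such that
\begin{equation}\label{eq:hoffman}
\dist(x,C(\eta))\le H\,\ex(x,\eta)\qquad
\hbox{for all $x\in\R^n$ and all $\eta$ with $C(\eta)\ne\emptyset$}.
\end{equation}
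With $T$ and $\gamma$ as in Lemma~\ref{lem:network}, we define
\[L=24\,n\kappa H,\qquad J=\left\lceil(n+1)L^2/\gamma\right\rceil,\qquad
\tau=J(T+1).\]
Thus $L$ depends only on $n$, while $\tau$ depends on $n$, $\alpha$ and $Q$. These
constants are large, and we have not tried to optimize them.

\begin{lemma}\label{lem:halving}
Let Assumptions~\ref{as:uniform} and~\ref{as:values} hold. If $t_0\ge s$ and
$t_0+\tau B\le t_1$, then
\[R(t_0+\tau B)\le\tfrac12\max\{R(t_0),\,L\eps\}.\]
\end{lemma}

\begin{proof}
Every $z\in C(v^*)$ satisfies $\ex(z,v(t))\le\eps$ for $t\ge s$.
By~\eqref{eq:stable},
\begin{equation}\label{eq:Rstable}
R(t)\le R(b)+\kappa\eps\qquad\hbox{for all }t\ge b\ge s.
\end{equation}
Put $\sigma=\max\{R(t_0)/L,\eps\}$. If $\sigma=0$, the claim follows
from~\eqref{eq:Rstable}, so let $\sigma>0$. Let $z_0$ attain the minimum in
$R(t_0)$, and let $z_k=z_0-\sigma e_k$ for $k=1,\ldots,n$. By~\eqref{eq:exlip}, we
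have $\ex(z_k,v(t))\le2\sigma$ for $t\ge s$. Hence, by Lemma~\ref{lem:monotone},
\[\varphi_i^k(t)=\Phi_{2\sigma}(x^i(t)-z_k),\qquad k=0,\ldots,n,\]
are $n+1$ nonnegative solutions of~\eqref{eq:rai}. Lemma~\ref{lem:Phi}(a) gives
\[\bar\varphi^k(t_0)\le\tfrac12\left((L+1)^2+4\kappa^2\right)\sigma^2
\le L^2\sigma^2.\]

Divide $[t_0,t_0+\tau B]$ into $J$ intervals of length $(T+1)B$. On one of them,
starting at a time $b$, the sum $\sum_k\bar\varphi^k$ decreases by at most
$(n+1)L^2\sigma^2/J\le\gamma\sigma^2$. Each term is nonincreasing, so the same
bound holds for each term. Since $B+T\le(T+1)B$, Lemma~\ref{lem:network} yields
\[0\le\bar\varphi^k(b)-\varphi_i^k(t)\le\sigma^2\qquad
\hbox{for all $i$, $k$ and $b\le t\le b+B$}.\]
Fix $k\ge1$. As $i$ ranges over $N$ and $t$ over $[b,b+B]$, the quotient
$(\varphi_i^k(t)-\varphi_i^0(t))/\sigma$ stays in an interval of length $2\sigma$.
By Lemma~\ref{lem:Phi}(b) with $u=e_k$, the $k$th coordinate of $x^i(t)$ stays in
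an interval of length $(2+4\kappa)\sigma\le5\kappa\sigma$. With $y=x^1(b)$, we
obtain
\begin{equation}\label{eq:quiet}
\|x^i(t)-y\|_1\le5n\kappa\sigma\qquad\hbox{for all $i$ and $b\le t\le b+B$}.
\end{equation}

Let $S\subset N$ and $i\in S$. By Assumption~\ref{as:values}, some $t\in[b,b+B)$
satisfies $e_S'x^i(t+1)\ge v_S(t)\ge v_S^*-\eps$. In addition,
$|e_N'x^1(b+1)-v_N^*|\le\eps$. Together with~\eqref{eq:quiet}, these relations give
$\ex(y,v^*)\le6n\kappa\sigma$. By~\eqref{eq:hoffman} and~\eqref{eq:quiet}, we have
$R(b)\le11n\kappa H\sigma$. Finally, \eqref{eq:Rstable} gives
$R(t_0+\tau B)\le12n\kappa H\sigma=L\sigma/2$.
\end{proof}

The resulting estimate confines all later allocations near a single point of the
core.

\begin{theorem}\label{thm:rate}
Let $C(v^*)\ne\emptyset$, and let Assumptions~\ref{as:uniform} and~\ref{as:values}
hold. Then there is $z\in C(v^*)$ such that protocol~\eqref{eq:protocol} satisfies
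\[\|x^i(t)-z\|\le L\eps+2^{-\lfloor(t_1-s)/(\tau B)\rfloor}R(s)
\qquad\hbox{for all $i\in N$ and $t\ge t_1$}.\]
If the players agree on $\tilde x$, then $\|x^i(t)-\tilde x\|$ is at most twice the
right-hand side for all $t\ge t_1$.
\end{theorem}

\begin{proof}
Let $k=\lfloor(t_1-s)/(\tau B)\rfloor$. Applying Lemma~\ref{lem:halving} $k$ times
gives $R(s+k\tau B)\le\max\{2^{-k}R(s),L\eps/2\}$. Let $z$ attain the minimum in
$R(s+k\tau B)$, and use~\eqref{eq:stable} with $\delta=\eps$. Since
$\kappa\le L/2$, the first claim follows. The limit $\tilde x$ obeys the same
bound, which gives the second claim.
\end{proof}

For instance, the convergence is geometric if $\{v(t)\}$ is dominated by $v^*$ and
each coalition attains its bound at least once in every $B$ steps. Different
coalitions may do so at different times.

\subsection{Rates for Independent Values}
We start with the average game. The asymptotic constants below do not involve the
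network.

\begin{corollary}\label{cor:average}
Let Assumption~\ref{as:uniform} hold, and let the initial allocations be
deterministic. Let the vectors $v(t)$ be independent and identically distributed,
with mean $\vmean$ and $V^2=\EXP{\|v(0)-\vmean\|^2}<\infty$. If
$C(\vmean)\ne\emptyset$, then with probability~1 the averaged protocol reaches
agreement on a random $\tilde x\in C(\vmean)$ and
\[\limsup_{t\to\infty}\sqrt{\frac{t}{\log\log t}}\ \|x^i(t)-\tilde x\|\le4LV
\qquad\hbox{for all }i\in N.\]
Furthermore, $\limsup_{t\to\infty}t\,\EXP{\|x^i(t)-\tilde x\|^2}\le32L^2V^2$.
\end{corollary}

\begin{proof}
Agreement follows from the strong law of large numbers and
Corollary~\ref{cor:two}(b). Let
$\eps_s=\sup_{k\ge s}\max_{S\subseteq N}|\bar v_S(k)-\vmean_S|$. The sequence
$\{\bar v(t)\}$ satisfies Assumption~\ref{as:values} with $v^*=\vmean$, $B=1$ and
$\eps=\eps_s$. We take $t_1=t$ and $s=\lfloor t/2\rfloor$ in
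Theorem~\ref{thm:rate}, and we bound $R(s)$ by~\eqref{eq:stable}. This gives
\begin{equation}\label{eq:avg}
\|x^i(t)-\tilde x\|\le2L\,\eps_{\lfloor t/2\rfloor}
+2^{2-t/(2\tau)}\big(R(0)+\kappa\eps_0\big).
\end{equation}
By the Hartman--Wintner law of the iterated logarithm, the upper limit of
$\sqrt{k/(2\log\log k)}\,|\bar v_S(k)-\vmean_S|$ equals the standard deviation of
$v_S(0)$ with probability~1. Hence
$\limsup_t\sqrt{t/\log\log t}\ \eps_{\lfloor t/2\rfloor}\le2V$, which proves the
first bound. Each $\{\bar v_S(k)\}$ is a reverse martingale, so Doob's $L^2$
inequality gives $\EXP{\eps_s^2}\le4V^2/(s+1)$. The second bound follows by taking
$L^2$ norms in~\eqref{eq:avg}.
\end{proof}

Neither order can be improved in general. Suppose that the constraint of a
coalition $S$ is tight on all of $C(\vmean)$ and that $v_S(0)$ has positive
variance, as in the market of Section~\ref{sec:motiv}. For $i\in S$ we have
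\[\sqrt n\,\|x^i(t+1)-\tilde x\|\ge e_S'(x^i(t+1)-\tilde x)\ge\bar v_S(t)-\vmean_S.\]
By the law of the iterated logarithm and the central limit theorem, both upper
limits in Corollary~\ref{cor:average} are then positive for this player.

The next result covers robust games whose values are uniformly distributed on
intervals.

\begin{corollary}\label{cor:robust}
Let Assumption~\ref{as:uniform} hold. Let the vectors $v(t)$ be independent,
identically distributed, and dominated by a game $\vmax$ with nonempty core.
Suppose that there is $c>0$ such that
${\rm Prob}\{v_S(0)\ge\vmax_S-\eps\}\ge c\,\eps$ for all $S\subset N$ and all small
$\eps>0$. Then with probability~1 the players agree on some $\tilde x\in C(\vmax)$,
and $\|x^i(t)-\tilde x\|=O((\log t)^2/t)$.
\end{corollary}

\begin{proof}
With probability~1 we have $v^\infty=\vmax$, so Corollary~\ref{cor:two}(a) gives
agreement on a point of $C(\vmax)$. For large $t$, take
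\[v^*=\vmax,\quad s=0,\quad t_1=t,\quad
B=\left\lfloor\frac{t}{\tau\log_2t}\right\rfloor,\quad\eps=\frac{3\log t}{cB}.\]
Assumption~\ref{as:values} fails with probability at most
$mt(1-c\eps)^B\le m/t^2$. By the Borel--Cantelli lemma, with probability~1 it holds
for all large $t$. Theorem~\ref{thm:rate} then gives
$\|x^i(t)-\tilde x\|\le2L\eps+4R(0)/t$.
\end{proof}

\section{Relaxed Protocols and Private Values}\label{sec:relaxed}
Players may hold different estimates of the values, check only some of their
coalitions at each step, or overshoot their bounding sets as in~\cite{RG22}. The
following formulation covers all three variants, at the price of a larger constant.

Let $\mathcal A$ be a finite set of unit vectors in $\R^\ell$. Let each $Y_i(t)$ be
a nonempty polyhedron defined by inequalities $a'x\le c_a$ with $a\in\mathcal A$.
The choice of the inequalities and their right-hand sides may depend on $i$ and $t$
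in any way. For a fixed $\beta\in(0,1]$, and with $w^i(t)$ as before, consider
\begin{equation}\label{eq:relaxed}
x^i(t+1)=w^i(t)+\lambda_i(t)\left(P_{Y_i(t)}[w^i(t)]-w^i(t)\right),\qquad
\beta\le\lambda_i(t)\le2-\beta.
\end{equation}
The defect is now $\hat\eps=\inf_z\limsup_t\max_i\dist(z,Y_i(t))$.

\begin{theorem}\label{thm:relaxed}
There is a constant $K$, depending only on $\mathcal A$ and $\beta$, such that under
Assumption~\ref{as:consensus} protocol~\eqref{eq:relaxed} satisfies
\[\frac{\beta}{1+\beta}\,\hat\eps\le D\le K\hat\eps.\]
The players agree if and only if some point $z$ satisfies $\dist(z,Y_i(t))\to0$ for
all $i$. In that case, their limit is such a point.
\end{theorem}

\begin{proof}
Suppose that $D<\infty$, and let $z$ be an accumulation point of $\{x^1(t)\}$. The
upper limits of $\|w^i(t)-z\|$ and $\|x^i(t+1)-w^i(t)\|$ are at most $D$.
By~\eqref{eq:relaxed}, it follows that
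$\limsup_t\dist(z,Y_i(t))\le(1+1/\beta)D$. This proves the lower bound and the
property of the limit. It remains to prove the upper bound.

Choose $\theta\in(0,1]$ such that $\|\sum_a\mu_aa\|\ge\theta\sum_a|\mu_a|$ for every
combination of linearly independent vectors from $\mathcal A$. Define $\Lambda$ by
$\theta(\Lambda-1)-1=4/(\beta\theta)$, and let $r_0=0$ and
$r_{k+1}=\Lambda(r_k+1)$. We define $\Phi_\delta$ by~\eqref{eq:Phi}, using the
subspaces spanned by subsets of $\mathcal A$ and the weights $r(M)=r_{\dim M}$.
Parts (a) and (b) of Lemma~\ref{lem:Phi} hold with $r_\ell$ in place of $\kappa$,
by the same proof. The derivation of~\eqref{eq:compare} is also unchanged. Hence
the proofs of~\eqref{eq:rai} in Lemma~\ref{lem:monotone} and of
Theorem~\ref{thm:main} give $D\le2r_\ell\hat\eps$, once we show that
\[\Phi_\delta(x^i(t+1)-z)\le\Phi_\delta(w^i(t)-z)\qquad
\hbox{whenever $\delta>0$ and $\dist(z,Y_i(t))\le\delta$}.\]

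After a translation and a scaling, we may assume $z=0$ and $\delta=1$. Write
$w=w^i(t)$, $\lambda=\lambda_i(t)$, $p=P_{Y_i(t)}[w]$, $f=w-p$ and
$q=w-\lambda f$. By Carath\'eodory's theorem, $f=\sum_a\mu_aa$ with $\mu_a\ge0$,
where the sum is over linearly independent normals that are active at $p$. Each of
them satisfies $a'p\ge-1$, so $p'f\ge-\|f\|/\theta$. Let $M$ attain the maximum in
$\Phi_1(q)$, and let $r=r(M)$ and $g=q-P_M[q]$. If $g'f\ge0$, then
$\Phi_1(w)\ge\Phi_1(q)+\lambda g'f\ge\Phi_1(q)$.

Otherwise, one of these normals satisfies $a'g<0$. Then $a\notin M$, so
$\dist(a,M)\ge\theta$, and~\eqref{eq:compare} gives $\|P_M[q]\|\le r$ and
$a'g\le-\theta(\Lambda-1)(r+1)$. Since $p-q=(\lambda-1)f$, we obtain
\[\|f\|\ge a'(p-q)\ge-1-r+\theta(\Lambda-1)(r+1)=\frac{4(r+1)}{\beta\theta}.\]
Consequently,
\[\|w\|^2-\|q\|^2=\lambda\left((2-\lambda)\|f\|^2+2p'f\right)
\ge\lambda\|f\|\left(\beta\|f\|-\frac2\theta\right)
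\ge\frac{\beta^2\|f\|^2}{2}\ge r^2.\]
Therefore $2\Phi_1(w)\ge\|w\|^2\ge\|q\|^2+r^2\ge2\Phi_1(q)$ in this case as well.
\end{proof}

\section{Illustrations of Sharpness}\label{sec:sharp}
We return to protocol~\eqref{eq:protocol} and examine the constant and the
hypothesis of Theorem~\ref{thm:main}.

\subsection{Dependence on the Number of Players}
Let $\chi_n$ be the largest absolute value of an entry of $G^{-1}$, over all
invertible $(n-1)\times(n-1)$ matrices $G$ with entries in $\{0,1\}$. Alon and
V\~u~\cite{AV} proved that $\chi_n=n^{(1/2+o(1))n}$. Hence the next result shows
that the factor $2\kappa$ is optimal up to $n^{o(n)}$, on every admissible network.

\begin{proposition}\label{prop:constant}
Let Assumption~\ref{as:consensus} hold. For any initial allocations, there is a
sequence $\{v(t)\}$ that takes two values, each with a nonempty core, such that
$0<\eps^*\le1$ and $D\ge\chi_n$.
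\end{proposition}

\begin{proof}
Choose $G$ such that column $q$ of $G^{-1}$ has an entry of absolute value
$\chi_n$. The rows of $G$ describe coalitions
$S_1,\ldots,S_{n-1}\subseteq\{1,\ldots,n-1\}$. Extend this column to a vector
$y\in\R^n$ with $e_N'y=0$. Then $\|y\|\ge\chi_n$, and $e_{S_k}'y$ equals 1 for
$k=q$ and 0 otherwise. Let $\mathcal F$ consist of $N$, the coalitions $S_k$ and
their complements. For $z\in\{0,y\}$, define a game $\eta^z$ by
\[\eta_S^z=e_S'z\quad\hbox{for }S\in\mathcal F,\qquad
\eta_S^z=-\|y\|_1\quad\hbox{for }S\notin\mathcal F.\]
The point $z$ lies in $C(\eta^z)$. Every point of this core meets the constraints
of $\mathcal F$ with equality, so $C(\eta^z)=\{z\}$ because $G$ is invertible.
Moreover, $\ex(0,\eta^z)\le1$ for both games.

By Theorem~\ref{thm:main}, if the game is held at $\eta^z$ from some time on, the
allocations converge to $z$. We can therefore alternate between the two games,
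ending the $j$th phase when all allocations are within $1/j$ of the current core
point. Both $0$ and $y$ are then accumulation points, so $D\ge\chi_n$. The choice
$z=0$ shows that $\eps^*\le1$, and Theorem~\ref{thm:main} shows that $\eps^*>0$.
\end{proof}

\subsection{Necessity of the Assumption on the Weights}
\begin{proposition}\label{prop:network}
Let the matrices $A(t)$ be row-stochastic, and suppose that
Assumption~\ref{as:consensus} fails. Then there are initial allocations and a
bounded sequence $\{v(t)\}$, whose cores have a common point, for which the players
do not agree.
\end{proposition}

\begin{proof}
Let $\varphi$ be a nonnegative solution of~\eqref{eq:rai} that does not converge to
a multiple of $e_N$, and let $c=\bar\varphi(t_0)$. By setting $\varphi(t)=c\,e_N$
for $t<t_0$, we may assume $t_0=0$. The vectors $u(t)=c\,e_N-\varphi(t)$ lie in
$[0,c]^n$ and satisfy $u(t+1)=A(t)u(t)+f(t)$ with $f(t)\ge0$. Write
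$u=u^0+u^1+\cdots+u^n$, where
\begin{align*}
u^0(0)&=u(0),& u^0(t+1)&=A(t)u^0(t),\\
u^k(0)&=0,& u^k(t+1)&=A(t)u^k(t)+f_k(t)e_k\qquad(k\in N).
\end{align*}
All these sequences are nonnegative, so they lie in $[0,c]^n$. One of them, say
$\psi$, does not converge to a multiple of $e_N$. There is a player $k$ such that
$\psi(t+1)-A(t)\psi(t)$ is a nonnegative multiple of $e_k$ for all $t$.

Let $d_k=1$ and $d_j=-1/(n-1)$ for $j\ne k$. Define
\[v_N(t)=0,\qquad v_{\{k\}}(t)=\psi_k(t+1),\qquad
v_S(t)=-c\quad\hbox{for all other $S$}.\]
For $0\le\mu\le c$, the allocation $\mu d$ meets all constraints except possibly
that of $\{k\}$, which concerns only player $k$. In particular, $c\,d\in C(v(t))$
for all $t$. The vector $d$ is a positive multiple of the projection of $e_k$ on
the hyperplane $e_N'x=0$. Hence, for $0\le\mu\le\psi_k(t+1)$, the projection of
$\mu d$ on $X_k(v(t))$ is $\psi_k(t+1)d$. Starting from $x^j(0)=\psi_j(0)d$, we
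obtain by induction that $x^j(t)=\psi_j(t)d$ for all $j$ and $t$. These sequences
have no common limit.
\end{proof}

\section{Conclusions}\label{sec:concl}
For weights with the consensus property of Assumption~\ref{as:consensus}, the
defect of a dynamic TU game determines the asymptotic spread of distributed
bargaining, up to factors that depend only on the number of players. Agreement
occurs exactly when the value of the grand coalition converges and the upper game
has a nonempty core. The robust game and the average game are two instances of this
criterion, and for repeatedly connected networks the same Lyapunov function gives
rates in both. We have determined the order of the constant in
Theorem~\ref{thm:main}, but not that of the constants $L$ and $\tau$ in the
finite-time estimate.

\end{document}
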